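# Step Size Limits in Network Coding Based Multicasting: A Cubic Barrier for the Shortest Path Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— The shortest path algorithm of Wu and Kung allocates link rates for coded multicast by adjusting prices, and it reads the allocation directly off the current prices. For a strongly concave net-utility, their analysis yields accuracy $\delta$ in about $\delta^{-4}$ iterations. We ask how much can be saved by choosing the step sizes well.**

**We construct quadratic instances with $O(\log(1/\delta))$ links and data of polylogarithmic magnitude on which the algorithm, started from zero prices, needs $\tilde\Omega(\delta^{-3})$ iterations to settle within $\delta$ of the optimum. This holds for every nonsummable step size sequence below a fixed bound, even one chosen with full knowledge of the instance. The network can have either two destinations or two hops. Conversely, the step sizes $k^{-1/3}$ achieve $\tilde O(\delta^{-3})$ on every two-hop network, up to a factor polynomial in the network size, the rate limits and the initial price error. The optimal exponent is therefore three for two-hop networks, and between three and four in general. On our instances, the customary rules $a/\sqrt{k}$ and $a/(k+b)$ need $\tilde\Omega(\delta^{-4})$ and $\exp(\tilde\Omega(\delta^{-2}))$ iterations.**

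***Index Terms*— Multicast, network coding, dual subgradient, shortest path, primal recovery, lower bound.**

## I. Introduction

Let $(V,E)$ be a directed network with $m$ links, possibly parallel, in which a source $s$ multicasts to a set $T$ of destinations. With network coding, link rates $g$ support a throughput $r$ exactly when every minimum $s$–$t$ cut value $\rho_{s,t}(g)$ is at least $r$ [2]. Wu and Kung [1] studied the allocation problem

$$
\max\ U(r)-\sum_{l\in E}p_l(g_l)\quad\text{subject to: } r\le\min_{t\in T}\rho_{s,t}(g),\ \ r\in[r_0,r_1],\ \ 0\le g\le c. \tag{1}
$$

Their algorithm keeps link prices $\varepsilon_t\ge0$ for each destination. Let $S\varepsilon=\sum_t\varepsilon_t$. Let $\mathcal E_t(\varepsilon)$ be the length of a shortest $s$–$t$ path under $\varepsilon_t$, and put $\mathcal E=\sum_t\mathcal E_t$. Define

$$
L(r,g;\varepsilon)=U(r)-\sum_l p_l(g_l)+\langle g,S\varepsilon\rangle-r\,\mathcal E(\varepsilon). \tag{2}
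$$

The dual function $D(\varepsilon)$ is the maximum of $L$ over $r\in[r_0,r_1]$ and $0\le g\le c$.

**Algorithm 1 (Wu and Kung [1]):** At iteration $k=0,1,\dots$, output the maximizer $(r^{(k)},g^{(k)})$ of $L(\cdot,\cdot\,;\varepsilon^{(k)})$. For each $t$, find a shortest $s$–$t$ path $Q_t$, with indicator vector $1_{Q_t}$, and set

$$
\varepsilon_t^{(k+1)}=\big[\varepsilon_t^{(k)}-\alpha_k\xi_t^{(k)}\big]^+,\qquad \xi_t^{(k)}=g^{(k)}-r^{(k)}1_{Q_t}. \tag{3}
$$

The output is not averaged, and [1] uses it to tune a running system. It therefore has to stay accurate once it becomes accurate. Let $(r^*,g^*)$ solve (1), and let $e^{(k)}=(g^{(k)}-g^*,\,r^{(k)}-r^*)$. The *settling time* $K_\delta$ is the least $K$ such that $\|e^{(k)}\|\le\delta$ for all $k\ge K$, or $\infty$ if there is none. Norms are Euclidean, and $\tilde O,\tilde\Omega$ hide powers of $\log(1/\delta)$.

Theorem 2 of [1] bounds the output error by the square root of the dual gap. Together with the usual $k^{-1/2}$ bound on that gap, this gives an error of order $k^{-1/4}$. This paper studies how far that rate can be improved.

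### A. Overview of results

*1) A lower bound for all bounded step size rules:* Theorem 1 gives $K_\delta=\tilde\Omega(\delta^{-3})$ from zero prices, for all nonsummable steps below a fixed bound. The networks have logarithmic size. All the costs and the utility have the same curvature, which is at least one, so the difficulty comes from the topology.

*2) A matching rule:* Call a network *two-hop* if it has no parallel links and every path from $s$ to a destination has exactly two links. Combination networks are examples. For a strongly concave net-utility, Theorem 2 shows that $\alpha_k=(k+1)^{-1/3}$ gives an error of $O(k^{-1/3}\log k)$. The constant is polynomial in the size of a two-hop network, so the lower bound is tight for this class. For general networks, our bound on the constant is not polynomial.

*3) The rules of [1]:* The rate $k^{-1/4}$ is exact, up to logarithms, for steps $a/\sqrt k$. Steps $a/(k+b)$ can need a number of iterations doubly exponential in the network size.

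### B. Related works on subgradient rates

Lun et al. [3] recover coded multicast allocations by averaging, and Nedić and Ozdaglar [4] bound the errors of averaged iterates in general. Lu and Johansson [5] and Yu and Neely [6] treat programs that are strongly convex in all variables. In particular, [5] proves the rate $k^{-1/2}$ for unaveraged iterates of the dual gradient method. The dual function is differentiable in that setting. Here it is not, because the flows to the individual destinations do not enter the objective.

The classical oracle lower bound for nonsmooth minimization [7] needs a dimension at least the number of iterations. Optimal methods for that model are studied in [8], [9], and constant steps in fixed dimension in [10]. These works choose their hard functions among all Lipschitz convex functions. Their bounds need not hold for the dual of (1), and Theorem 2 shows that a better output rate is indeed possible. To our knowledge, neither side of the exponent three was known for Algorithm 1.

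Several of our tools are borrowed. Encoding arithmetic in two interacting flows goes back to Itai [11]. Lemma 4 is the suffix averaging argument of Shamir and Zhang [12]. Lemma 3 is a quantitative form of the perceptron cycling theorem [13], proved with a Lyapunov function of the kind used for polyhedral Skorokhod problems [14], [15]. Uniform tracking bounds related to (17) are known for Max-Weight scheduling [16].

## II. The Lower Bound

We work throughout under two assumptions.

**A1:** Problem (1) is feasible, $r_0\ge0$, and every destination is reachable. The capacities and $r_1$ are at most a finite $\Lambda\ge1$. The dual function has a minimizer $\varepsilon^*$, and $D^*=D(\varepsilon^*)$ is the optimal value of (1).

**A2:** The functions $-U$ and $p_l$ are continuous and $1$-strongly convex.

Let $e(\varepsilon)$ be the output error at prices $\varepsilon$, and let $\Gamma(\varepsilon)=\langle g^*,S\varepsilon\rangle-r^*\mathcal E(\varepsilon)$. Since $g^*$ supports the rate $r^*$, we have $\Gamma\ge0$. Strong concavity of $L$ gives

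$$
D(\varepsilon)-D^*\ge\Gamma(\varepsilon)+\tfrac12\|e(\varepsilon)\|^2. \tag{4}
$$

The vector $\xi^{(k)}$ is a subgradient of $D$ with norm at most $G=\Lambda\sqrt{m|T|}$. Thus $D$ is $G$-Lipschitz, and for every $\varepsilon'\ge0$,

$$
\|\varepsilon^{(k+1)}-\varepsilon'\|^2\le\|\varepsilon^{(k)}-\varepsilon'\|^2-2\alpha_k\big(D(\varepsilon^{(k)})-D(\varepsilon')\big)+\alpha_k^2G^2. \tag{5}
$$

**Theorem 1 (Cubic barrier):** There is an absolute constant $C$ with the following property. Fix $\bar a\ge1$. For every sufficiently large $n$, there are two instances satisfying A1 and A2, one with two destinations and one on a two-hop network, such that:

- each network is acyclic and has $O(n)$ links;
- the functions $p_l$ and $U$ are quadratic and increasing on their domains, with $\ddot p_l=-\ddot U\ge1$;
- all coefficients, $\Lambda$ and $\|\varepsilon^*\|$ are at most $n^C$ in magnitude.

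Put $\delta=2^{-n}n^{-C}$. On either instance, every run of Algorithm 1 with $\varepsilon^{(0)}=0$ and $\alpha_k\in(0,\bar a]$ satisfies the following.

(i) $D(\varepsilon^{(k)})-D^*>\delta^2$ for all $k<8^nn^{-C}$.

(ii) If $\sum_k\alpha_k=\infty$, then $K_\delta\ge8^nn^{-C}$ and $\sum_{k<K_\delta}\alpha_k\ge4^nn^{-C}$.

*Remark:* The instance is fixed before the steps are chosen. The theorem therefore covers random steps, line searches within $(0,\bar a]$, rules that know the optimum, and arbitrary tie breaking.

Multiplying the costs, the utility, the prices and the steps by a common factor leaves the outputs unchanged. We prove the theorem with curvature $1$ and steps at most $\bar\alpha=n^{-C_0}$, for a large constant $C_0$, and then multiply by $\bar a/\bar\alpha$.

In this section, $X\lesssim Y$ means that $X\le n^{c}Y$ for all large $n$. The exponent $c$ depends neither on the run nor on $C_0$.

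### A. Halving networks

We first list the properties that the proof needs. Section II-E verifies them for the two networks.

For each $n$, take an acyclic network with $O(n)$ nodes and links, in which the destinations have no outgoing links. Each link is labeled *free* or *saturated*. Each destination has a link set $E_t$, and these sets cover $E$. Let $V_t$ consist of the nodes other than $s$ that can reach $t$, including $t$ itself.

A *potential* $\pi$ assigns a number $\pi_t(v)$ to each $t\in T$ and $v\in V_t$, with the convention $\pi_t(s)=0$. It induces prices $\nabla\pi$, equal to $\pi_t(w)-\pi_t(v)$ for $vw\in E_t$ and to $0$ outside $E_t$.

Call $\pi$ *admissible* if, for every link $vw$ with $w\in V_t$,

$$
\pi_t(w)\ge\pi_t(v)\ \text{ when } vw\in E_t,\qquad \pi_t(w)\le\pi_t(v)\ \text{ otherwise}.
$$

Call it *strictly admissible* if all these inequalities hold with margin $1$.

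Let $x$ have one entry for each free link and one more entry $x_r$. We set $x_l=0$ on saturated links. The *conservation matrix* $H$ and its transpose are given by

$$
\begin{aligned}
(Hx)_{t,v}&=\sum_{uv\in E_t}x_{uv}-\sum_{vw\in E_t}x_{vw}-x_r1\{v=t\}\qquad(v\in V_t),\\
H^T\pi&=\Big((S\nabla\pi)_{\rm free},\ -\sum_t\pi_t(t)\Big).
\end{aligned} \tag{6}
$$

We require four properties.

**N1:** Each $1_{E_t}$ is an $s$–$t$ flow that visits every node of $V_t$. These flows have a common value $r^*\ge2$. Some free link enters a destination.

**N2:** The matrix $H$ is square. There is a vector $\bar x$, with entries in $[0,1]$ and $\bar x_r=1$, such that for all $x$,

$$
\|x-x_r\bar x\|+2^{-n}|x_r|\lesssim\|Hx\|. \tag{7}
$$

**N3:** For each $t$, there is a distribution $\psi_t$ on the $s$–$t$ paths in $E_t$ that uses each $l\in E_t$ with probability within $2^{-n}$ of $\bar x_l$. Moreover, one destination $t_0$ has paths $P_0,P_1,P_2$, not necessarily distinct, each of probability at least $1/4$. For every $s$–$t_0$ path $Q\subseteq E_{t_0}$, the three integers $r^*|Q\cap P_j|-|P_j|$ are not all equal.

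**N4:** There are admissible potentials $\pi^+,\pi^-$ and a strictly admissible potential $\hat\pi$, all with entries $O(n)$. The vector $H^T(\pi^+-\pi^-)$ has a single nonzero entry. That entry equals $2^{-n}$ and lies in a coordinate where $\bar x$ is positive. Finally,

$$
\|\nabla(\pi^+-\pi^-)\|^2\ge\|\nabla\pi^-\|^2+1.
$$

### B. The costs and a slow price direction

Put $B=10m$, and define

$$
\varepsilon^*=\nabla(B\hat\pi+M\pi^+),\qquad \varepsilon^\circ=\nabla(B\hat\pi+M\pi^-).
$$

By N4, we can choose $0<M\lesssim1$ so that

$$
R_0\triangleq\|\varepsilon^*-\varepsilon^\circ\|\ge\|\varepsilon^\circ\|+4. \tag{8}
$$

Under either price vector, destination $t$ pays at least $B$ on every link of $E_t$. All its paths inside $E_t$ have equal length, and every other path is longer by at least $B$.

We now specify the instance.

- A saturated link has capacity $1$ and cost $g^2/2$.
- A free link $l$ has capacity $2$ and cost $g^2/2+((S\varepsilon^*)_l-1)g$.
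- The utility is $U(r)=(r^*+\mathcal E(\varepsilon^*))r-r^2/2$ on $[0,r^*+1]$.

The pair $(r^*,\mathbf 1)$ is feasible and maximizes $L(\cdot,\cdot\,;\varepsilon^*)$. Also $\langle\mathbf 1,S\varepsilon^*\rangle=r^*\mathcal E(\varepsilon^*)$. Hence $(r^*,\mathbf 1)$ and $\varepsilon^*$ are primal and dual optimal, with no gap.

Write $z=\varepsilon-\varepsilon^*$. When $\|e(\varepsilon)\|<1$, the rate and the free links lie strictly inside their ranges, so

$$
e_l=(Sz)_l\quad(l\text{ free}),\qquad e_r=\mathcal E(\varepsilon^*)-\mathcal E(\varepsilon). \tag{9}
$$

At $\varepsilon^\circ$ we have $\Gamma=0$, and the saturated links remain at capacity. Maximizing (2) over the other coordinates gives

$$
D(\varepsilon^\circ)-D^*\le\tfrac12\|MH^T(\pi^+-\pi^-)\|^2=\tfrac12M^24^{-n}. \tag{10}
$$

By N2, $H$ is invertible and $\|H^{-1}\|\lesssim2^n$. Define

$$
\pi^\sharp=(H^T)^{-1}\bar x,\qquad \theta=1/\|\nabla\pi^\sharp\|,\qquad d=\theta\,\nabla\pi^\sharp,\qquad \sigma(\varepsilon)=\langle d,z\rangle.
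$$

The next lemma shows that all nearly optimal prices lie near the line through $\varepsilon^*$ in the unit direction $d$.

**Lemma 1 (Geometry of nearly optimal prices):**

(i) $\theta\lesssim2^{-n}$.

(ii) $\|\varepsilon^*-\varepsilon^\circ-R_0d\|\lesssim2^{-n}$.

(iii) If $\varepsilon\ge0$ and $\|e(\varepsilon)\|<1$, then $\|z-\sigma d\|+2^{-n}\|z\|\lesssim\|e\|+\Gamma$.

*Proof:* Every node of $V_t$ is reachable from $s$ inside $E_t$, so $\|\pi\|\lesssim\|\nabla\pi\|\lesssim\|\pi\|$. The link probabilities of $\psi_t$ form a unit flow, so N3 gives $\|H\bar x\|\lesssim2^{-n}$. Thus

$$
1\le\|\bar x\|^2=\langle\pi^\sharp,H\bar x\rangle\lesssim2^{-n}\|\pi^\sharp\|,
$$

which proves (i).

For any potential $\pi$, put $\lambda=\langle\bar x,H^T\pi\rangle/\|\bar x\|^2$ and $\pi'=\pi-\lambda\pi^\sharp$. Then $H^T\pi'$ is the component of $H^T\pi$ orthogonal to $\bar x$. With $x=H^{-1}\pi'$, inequality (7) gives

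$$
\|\pi'\|^2=\langle H^T\pi',\,x-x_r\bar x\rangle\lesssim\|H^T\pi\|\,\|\pi'\|.
$$

Together with the bound on $H^{-1}$, this yields

$$
\|\nabla\pi-(\lambda/\theta)d\|+2^{-n}\|\nabla\pi\|\lesssim\|H^T\pi\|. \tag{11}
$$

For $\pi=M(\pi^+-\pi^-)$, N4 gives $\lambda>0$, and (ii) follows.

For (iii), write $\varepsilon_t(F)$ for the total price of a link set $F$. Then

$$
\Gamma=\sum_t\Big[\varepsilon_t(E\setminus E_t)+\big(\varepsilon_t(E_t)-r^*\mathcal E_t\big)\Big].
$$

Deleting an $s$–$t$ path $Q$ from $E_t$ leaves $r^*-1$ link-disjoint $s$–$t$ paths. Hence $\mathcal E_t\le\varepsilon_t(Q)\le\mathcal E_t+\Gamma$, and every price of $t$ outside $E_t$ is at most $\Gamma$.

Two $s$–$v$ paths in $E_t$ have a common extension to $t$, so their lengths also differ by at most $\Gamma$. Distances from $s$ inside $E_t$ therefore form a potential whose induced prices match $\varepsilon$ to within $\Gamma$ in every coordinate. As $\varepsilon^*$ is itself induced by a potential, some $\pi$ has $\|z-\nabla\pi\|\lesssim\Gamma$.

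Finally,

$$
\mathcal E(\varepsilon)-\mathcal E(\varepsilon^*)=\frac{\langle\mathbf 1,Sz\rangle-\Gamma}{r^*},\qquad \langle\mathbf 1,S\nabla\pi\rangle=r^*\sum_t\pi_t(t).
$$

Equations (6) and (9) now give $\|H^T\pi\|\lesssim\|e\|+\Gamma$. Apply (11), noting that $\sigma d$ is the multiple of $d$ nearest to $z$. ■

### C. Drift along the slow direction and its economic meaning

Call iteration $k$ *regular* if $\|z^{(k)}\|\le4$ and $\|e^{(k)}\|\le1/(4m)$. Define $q\in\mathbb R^2$ by $q_j=z_{t_0}(P_j)-z_{t_0}(P_0)$ for $j=1,2$. Put

$$
\eta=4m|T|2^{-n},\qquad W=2m\Lambda,\qquad \Phi=\sigma-\frac{\theta\|q\|^2}{16W}.
$$

We write $\sigma_k$ and $\Phi_k$ for the values at iteration $k$.

**Lemma 2 (Progress in one step):** If iteration $k$ is regular and $\alpha_k\le1$, then

$$
\sigma_{k+1}-\sigma_k=-\alpha_k\theta\,\langle\bar x,e^{(k)}\rangle, \tag{12}
$$

$$
\Phi_{k+1}-\Phi_k\le\theta\Big(\eta\alpha_k-\frac{\alpha_k^2}{64W}\Big)\le\min\{\theta\eta\,\alpha_k,\ 16W\theta\eta^2\}. \tag{13}
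$$

*Proof:* We omit the index $k$. The perturbation $z$ changes a path length by at most $4\sqrt m<B/2$, so every shortest $s$–$t$ path lies in $E_t$. Prices on $E_t$ are at least $B-4>2$. Hence the saturated links have $e_l=0$, and the projection in (3) leaves the coordinates in $E_t$ untouched.

The vector $d$ is supported on these coordinates, and

$$
\langle\nabla\pi^\sharp,\xi\rangle=\langle S\nabla\pi^\sharp,g-\mathbf 1\rangle-(r-r^*)\sum_t\pi_t^\sharp(t)=\langle H^T\pi^\sharp,e\rangle.
$$

This proves (12).

Outside $E_t$ we have $z_t\ge0$, and $\bar x\ge0$. By (9) and N3,

$$
\begin{aligned}
\langle\bar x,e\rangle&=\sum_t\Big[\sum_l\bar x_lz_{t,l}-\min_{Q\subseteq E_t}z_t(Q)\Big]\\
&\ge\sum_t\Big[\mathbb E_{Q\sim\psi_t}z_t(Q)-\min_{Q\subseteq E_t}z_t(Q)\Big]-\eta\ \ge\ \frac{\|q\|}{8}-\eta.
\end{aligned}
$$

In the last step, every bracket is nonnegative, and the bracket of $t_0$ is at least $\frac14\max_j|q_j|$.

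The update changes $q$ by $\alpha\omega$, where $\omega_j=\langle1_{P_j}-1_{P_0},\,r1_{Q_{t_0}}-g\rangle$. Replacing $(r,g)$ by $(r^*,\mathbf 1)$ changes each $\omega_j$ by at most $2m\|e\|\le1/2$. By N3, this replacement gives a nonzero integer vector. Thus $1/2\le\|\omega\|\le W$, and

$$
\|q+\alpha\omega\|^2-\|q\|^2\ge-2W\alpha\|q\|+\alpha^2/4.
$$

Combine this with (12) and the bound on $\langle\bar x,e\rangle$. The terms in $\|q\|$ cancel, which gives the first inequality of (13). The second follows by dropping the quadratic term, or by maximizing over $\alpha$. ■

*Remark:* Motion along $d$ redistributes the payments but barely changes the total price seen by the source or by any free link. The market corrects an error in this direction only at a speed of about $4^{-n}$. Meanwhile, steps of size $\alpha$ keep the path lengths unequal by about $\alpha$. The source is charged for the cheapest paths, so its demand is biased upward. By (12), this pushes $\sigma$ down at a speed of about $2^{-n}\alpha$. Raising $\sigma$ thus takes steps of about $2^{-n}$, and about $8^n$ of them.

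### D. From zero prices to the slow phase

*Proof of Theorem 1, given N1–N4:* Let $\alpha_k\le\bar\alpha=n^{-C_0}$. Write $\tau_k=\sum_{j<k}\alpha_j$ and $\Delta_k=D(\varepsilon^{(k)})-D^*$. Part (i) concerns only finitely many steps, so we may assume throughout that $\tau_k\to\infty$.

*1) The prices first approach the line on its negative side.* Summing (5) with $\varepsilon'=\varepsilon^\circ$ and using (10) gives

$$
\|\varepsilon^{(k)}-\varepsilon^\circ\|^2+2\sum_{j<k}\alpha_j\Delta_j\le\|\varepsilon^\circ\|^2+\tau_k\big(M^24^{-n}+\bar\alpha G^2\big).
$$

For large $C_0$ and $n$, the last term is at most $1$ while $\tau_k\le2\bar\alpha^{-1/2}$. Apply this at the first $k$ with $\tau_k\ge\bar\alpha^{-1/2}$. Some earlier index $k_0$ then has $\Delta_{k_0}\lesssim\sqrt{\bar\alpha}$.

For all $j\le k_0$, the same inequality and (8) give $\|\varepsilon^{(j)}-\varepsilon^\circ\|\le R_0-3$. By Lemma 1(ii), $\sigma_j\le-2$ for these $j$.

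*2) They stay near the line.* Suppose $k\ge k_0$ and $\tau_k\le64^n$. Inequality (20) in the Appendix gives $\Delta_k\lesssim\sqrt{\bar\alpha}$. By (4) and Lemma 1(iii), a large $C_0$ ensures

$$
\|e^{(k)}\|\le1/(4m),\qquad \|z^{(k)}-\sigma_kd\|\le1.
$$

Such an iteration is therefore regular whenever $|\sigma_k|\le2$. We also take $C_0$ large enough that $\bar\alpha G\le1/8$, so that $\sigma$ moves by at most $1/8$ per step. This fixes $C_0$.

*3) Progress along the line is slow.* Let $K$ be the first index with $\sigma_K\ge-1/2$ or $\tau_K\ge8^n$. By 1), $K>k_0$. We claim that $K\gtrsim8^n$ and $\tau_K\gtrsim4^n$. This is clear if $\tau_K\ge8^n$.

Otherwise, let $k_1\ge k_0$ be the last index before $K$ with $\sigma_{k_1}\le-1$. Iterations $k_1,\dots,K$ are regular. At iteration $K$ we have $\theta\|q\|^2\lesssim2^{-n}$, so $\Phi_K-\Phi_{k_1}\ge1/4$. The claim follows from (13), because $\theta\eta\lesssim4^{-n}$ and $W\theta\eta^2\lesssim8^{-n}$.

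By Lemma 1(iii), there is a number $\gamma$, with $2^{-n}\lesssim\gamma\le1/2$, such that every $\varepsilon\ge0$ satisfies

$$
\sigma(\varepsilon)\le-1/4\quad\Longrightarrow\quad\|e\|+\Gamma\ge2\gamma. \tag{14}
$$

Put $\delta_0=\gamma/(4G^2)$. By (4) and (14), $\Delta_k\ge\gamma^2/2>\delta_0^2$ for all $k<K$. This gives (i).

*4) The output cannot settle earlier.* Suppose that $K'=K_{\delta_0}<K$. Take a free link $l$ entering a destination $t$. No other destination can use $l$, so the other prices on $l$ stay at zero. For $k\ge K'$, (9) therefore gives $|z_{t,l}^{(k)}|\le\delta_0$.

The update changes this coordinate by $-\alpha_kg_l^{(k)}$ or by $\alpha_k(r^{(k)}-g_l^{(k)})$. Both have magnitude at least $\alpha_k/2$. Hence $\alpha_k\le4\delta_0=\gamma/G^2$ for all $k\ge K'$.

If also $\sigma_k\le-1/4$, then (4) and (14) give $\Delta_k\ge\gamma$, and (5) gives

$$
\|z^{(k+1)}\|^2\le\|z^{(k)}\|^2-\gamma\alpha_k. \tag{15}
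$$

By (5), $\|z^{(K')}\|^2\le\|\varepsilon^*\|^2+8^nG^2$. So there is a first index $k_3>K'$ with $\sigma_{k_3}>-1/4$, and $\tau_{k_3}\lesssim16^n$.

Let $k_2$ be the last index before $k_3$ with $\sigma_{k_2}<-1/2$. Then $k_2\ge K-1\ge\max\{k_0,K'\}$, and iterations $k_2,\dots,k_3-1$ are regular by 2). Inequality (15) gives $\tau_{k_3}-\tau_{k_2}\le16/\gamma$. By (12),

$$
\frac14<\sigma_{k_3}-\sigma_{k_2}\le\frac{16\,\theta\|\bar x\|\delta_0}{\gamma}\lesssim2^{-n},
$$

which is a contradiction. Thus $K_{\delta_0}\ge K$, which gives (ii).

Finally, multiply the objective and the steps by $\bar a/\bar\alpha$. This only increases the gaps and the sums of the steps. Choose $C$ to dominate all the polynomial factors, so that in particular $\delta\le\delta_0$. ■

### E. The two examples

It remains to exhibit networks satisfying N1–N4. In both examples we write $\chi=\|Hx\|$.

*1) A two-hop network:* The source has free links to relays $a_i,a_i',b_i$ for $1\le i\le n$, and saturated links to relays $o,o'$. Put $b_0=a_{n+1}=o$ and $a'_{n+1}=o'$. Each destination has free links from three relays.

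| Destination | Relays |
|---|---|
| $t_i$, for $1\le i\le n+1$ | $b_{i-1},\ a_i,\ a_i'$ |
| $t_i'$, for $1\le i\le n$ | $b_i,\ a_i,\ o$ |
| $t_i''$, for $1\le i\le n$ | $b_i,\ a_i',\ o$ |

Let $E_t$ be the union of the three paths to $t$. Then N1 holds with $r^*=3$, and $H$ has $4(3n+1)$ rows and as many columns.

For $1\le i\le n$, let $\bar x$ equal $2^{-i}$ on the links incident to $a_i$ or $a_i'$, and $1-2^{-i}$ on those incident to $b_i$. Let it vanish on all other links.

Given $x$, put $X_i=x_r-x_{sb_i}$, so that $X_0=x_r$. The value on a link leaving a relay is within $\chi$ of the value on the link entering it. The rows of $t_i'$ and $t_i''$ show that $x_{sa_i}$ and $x_{sa_i'}$ equal $X_i+O(\chi)$. The rows of $t_1,\dots,t_{n+1}$ then give

$$
X_{i-1}=2X_i+O(\chi)\quad(1\le i\le n),\qquad X_n=O(\chi).
$$

Hence $X_i=2^{-i}x_r+O(\chi)$ and $2^{-n}x_r=O(\chi)$, which proves N2.

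For N3, give each path the value of $\bar x$ on its links, except that $t_{n+1}$ uses $b_n$ with probability $1$. The three paths of $t_2$ have probabilities $\frac12,\frac14,\frac14$, and we take them as $P_0,P_1,P_2$. For every $Q$, the three integers are $4,-2,-2$ in some order.

For N4, let $\hat\pi$ be $1$ at the relays and $2$ at the destinations. Let $\pi^-_t$ equal $2^{i-n-1}$ on $V_t$ for $t=t_i$. Let $\pi_t^+$ equal $2^{i-n-1}$ on $V_t$ for $t=t_i',t_i''$. All their other entries are zero.

The entries of $H^T(\pi^+-\pi^-)$ cancel on every free link. Its rate entry is

$$
1-\sum_{i=1}^n2^{i-n-1}=2^{-n}.
$$

The vectors $\nabla\pi^+$ and $\nabla\pi^-$ are orthogonal, and $\|\nabla\pi^+\|^2\ge3/2$. This proves N4.

*2) A network with two destinations:* The nodes are $s,t_1,t_2,o,u_0$, together with $h_i,y_i,b_i,b_i',a_i,u_i$ for $1\le i\le n$. The links are listed below, with the saturated ones starred.

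| Member of | Stage $i$ | Other links |
|---|---|---|
| both $E_{t_1}$ and $E_{t_2}$ | $(sh_i)^*,\ sy_i,\ b_ib_i',\ a_iu_i$ | $su_0$ |
| $E_{t_1}$ only | $h_iu_{i-1},\ u_{i-1}a_i,\ u_{i-1}b_i,\ b_i't_1,\ y_it_1$ | $st_1$, $u_no$, $5n$ copies of $(so)^*$, $5n+1$ copies of $(ot_1)^*$ |
| $E_{t_2}$ only | $h_it_2,\ y_ib_i,\ b_i'a_i,\ u_it_2$ | $u_0t_2$, $5n+1$ copies of $(st_2)^*$ |

The network is acyclic, and N1 holds with $r^*=7n+2$. The matrix $H$ has $12n+5$ rows and as many columns.

Let $\bar x$ equal $1/2$ on $su_0$ and $u_0t_2$, and $2^{-i-1}$ on the ten links of stage $i$ that avoid $h_i$. Let it vanish on all other links.

Given $x$, put $X_0=x_{su_0}$ and $X_i=x_{a_iu_i}$. The rows at $h_i$ show that both links leaving $h_i$ have value $O(\chi)$. The other ten links of stage $i$ have value $X_i+O(\chi)$. To see this, use the rows of $t_2$ along the path

$$
\Pi_i=s\,y_i\,b_i\,b_i'\,a_i\,u_i\,t_2,
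$$

and then the rows of $t_1$ at $y_i,b_i,b_i',a_i$. Similarly, $x_{u_0t_2}=X_0+O(\chi)$.

The rows of $t_1$ at $u_{i-1}$, $u_n$ and $o$ give

$$
X_{i-1}=2X_i+O(\chi),\qquad X_n=O(\chi),\qquad x_{u_no}=O(\chi).
$$

Thus $X_i=2^{-i}X_0+O(\chi)$ and $2^{-n}X_0=O(\chi)$. The row at $t_2$ gives $x_r=2X_0+O(n\chi)$, and the row at $t_1$ then gives $x_{st_1}=O(n\chi)$. This proves N2.

For N3, we use the following distributions.

- Destination $t_2$ takes $su_0t_2$ with probability $1/2$, and $\Pi_i$ with probability $2^{-i-1}$.
- Destination $t_1$ takes each of $sy_it_1$ and $su_0a_1u_1\cdots u_{i-1}b_ib_i't_1$ with probability $2^{-i-1}$.

Each destination puts its remaining probability, at most $2^{-n}$, on a direct link from $s$. Take $t_0=t_2$, $P_0=su_0t_2$ and $P_1=P_2=\Pi_1$. The three integers are not all equal, because $r^*$ does not divide $|P_1|-|P_0|=4$.

For N4, put $\nu_i=2^{i-n-1}$ and use the following potentials. The column $u_i$ includes $i=0$.

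| | $h_i$ | $y_i$ | $b_i$ | $b_i'$ | $a_i$ | $u_i$ | $o$ | destination |
|---|---|---|---|---|---|---|---|---|
| $\hat\pi_{t_1}$ | $1$ | $2i+2$ | $2i+1$ | $2i+2$ | $2i+1$ | $2i+2$ | $2n+3$ | $2n+4$ |
| $\pi^-_{t_1}$ | $0$ | $1$ | $0$ | $1$ | $0$ | $0$ | $0$ | $1$ |
| $\pi^+_{t_1}$ | $\nu_i$ | $1$ | $\nu_i$ | $1$ | $\nu_i$ | $2\nu_i$ | $1$ | $1$ |
| $\hat\pi_{t_2}$ | $6$ | $1$ | $2$ | $3$ | $4$ | $5$ | – | $7$ |
| $\pi^-_{t_2}$ | $1/2$ | $0$ | $0$ | $0$ | $0$ | $1/2$ | – | $1/2$ |
| $\pi^+_{t_2}$ | $1/2$ | $0$ | $0$ | $\nu_i$ | $\nu_i$ | $1/2$ | – | $1/2$ |

Admissibility can be read from the two tables. The links outside $E_t$ that must be checked are $y_ib_i$ and $b_i'a_i$ for $t_1$, and $h_iu_{i-1}$, $u_{i-1}a_i$ and $u_{i-1}b_i$ for $t_2$.

The two components of $\nabla(\pi^+-\pi^-)$ are $(-\nu_i,\nu_i)$ on $b_ib_i'$, $(\nu_i,-\nu_i)$ on $a_iu_i$, and $(2^{-n},0)$ on $su_0$. They vanish on all other free links, and $\pi^+$ agrees with $\pi^-$ at the destinations. So the only nonzero entry of $H^T(\pi^+-\pi^-)$ is $2^{-n}$, at $su_0$.

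The copies of $so$ and $ot_1$ give $\|\nabla(\pi^+-\pi^-)\|^2\ge10n+1$, whereas $\|\nabla\pi^-\|^2=\frac54(7n+2)$. This proves N4 for $n\ge2$ and completes the proof of Theorem 1.

## III. A Matching Step Size Rule

The standard analysis charges an output error of order $\sqrt h$ to steps of size $h$. We reduce this charge to order $h$ by comparing Algorithm 1 with an implicit iteration.

Let $N_t$ be the set of links on $s$–$t$ paths, and put $m_0=\max_t|N_t|$. Let $\mathcal A_t\subset\mathbb R^{N_t}$ consist of the signed coordinate vectors $\pm1_l$ and the differences $1_Q-1_{Q'}$ of $s$–$t$ paths. A *move* replaces $x$ by $x+\lambda a$, where

$$
a\in\mathcal A_t,\qquad 0\le\lambda\le1,\qquad \langle a,x\rangle\le1.
$$

Let $\kappa\ge1$ be the least bound, over all $t$, on the norms of the vectors reachable from $0$ by moves.

**Lemma 3 (Cycling bound):** On a two-hop network, $\kappa\le11m_0^{3/2}$. On any network, $\kappa\le(m_0+1)^{O(m_0^2)}$.

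*Proof:* See Appendix B. ■

**Theorem 2 (Cube root steps):** Assume A1 and A2. Let $R=\|\varepsilon^{(0)}-\varepsilon^*\|$ and $J=6m^{3/2}|T|\Lambda\kappa$. If $\alpha_k=(k+1)^{-1/3}$, then for all $k\ge1$,

$$
\|e^{(k)}\|\le C_1\,\frac{R+J\log(k+1)}{k^{1/3}}, \tag{16}
$$

where $C_1$ is an absolute constant.

### A. Tracking an implicit iteration

Fix a starting index $i$, and suppose that $\alpha_j\le h$ for all $j\ge i$. Write $L_j(x)=L(r^{(j)},g^{(j)};x)$, which is convex in $x$. For the analysis only, define

$$
\tilde\varepsilon^{(i)}=\varepsilon^{(i)},\qquad
\tilde\varepsilon^{(j+1)}=\arg\min_{x\ge0}\Big\{L_j(x)+\frac{\|x-\tilde\varepsilon^{(j)}\|^2}{2\alpha_j}\Big\}.
$$

We claim that for all $t$ and all $j\ge i$,

$$
\|\varepsilon_t^{(j)}-\tilde\varepsilon_t^{(j)}\|\le3m\Lambda h\kappa. \tag{17}
$$

The optimality condition for the implicit step reads

$$
\tilde\varepsilon_t^{(j+1)}=\big[\tilde\varepsilon_t^{(j)}-\alpha_j(g^{(j)}-r^{(j)}f_t)\big]^+,
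$$

where $f_t$ is a convex combination of paths that are shortest under $\tilde\varepsilon_t^{(j+1)}$. In both sequences, a coordinate changes by at most $\Lambda h$ per step. Outside $N_t$ the two sequences agree.

On $N_t$, the difference $y=\varepsilon_t^{(j)}-\tilde\varepsilon_t^{(j)}$ changes by

$$
\alpha_jr^{(j)}(1_{Q_t}-f_t)+\ell-\tilde\ell.
$$

Here $\ell$ and $\tilde\ell$ are the amounts added by the two projections, and their entries lie in $[0,\Lambda h]$. This increment is a sum of multiples of vectors $a\in\mathcal A_t$, with coefficients in $[0,\Lambda h]$. Every vector that occurs satisfies $\langle a,y\rangle\le m\Lambda h$:

- If $a=1_{Q_t}-1_{Q'}$, with $Q'$ used by $f_t$, then $\langle a,\varepsilon_t^{(j)}\rangle\le0\le\langle a,\tilde\varepsilon_t^{(j+1)}\rangle$.
- If $a=1_l$ and $\ell_l>0$, then $y_l\le\varepsilon_{t,l}^{(j)}\le\Lambda h$.
- If $a=-1_l$ and $\tilde\ell_l>0$, then $-y_l\le\tilde\varepsilon_{t,l}^{(j)}\le\Lambda h$.

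Add these terms one at a time. Their partial sums have entries at most $2\Lambda h$ in magnitude. So when a multiple of $a$ is added, the current vector has inner product at most $3m\Lambda h$ with $a$. After division by $3m\Lambda h$, every addition is a move. This proves (17).

### B. Convergence of the output

*Proof of Theorem 2:* The prices enter (2) only through the coefficient vector $Z(\varepsilon)=(S\varepsilon,-\mathcal E(\varepsilon))$ of $(g,r)$. This vector satisfies

$$
\|Z(x)-Z(x')\|\le\sqrt{1+m}\,\sum_t\|x_t-x_t'\|.
$$

By (17), both $Z(\tilde\varepsilon^{(j)})$ and $Z(\tilde\varepsilon^{(j+1)})$ lie within $Jh$ of $Z(\varepsilon^{(j)})$.

By A2, the maximizer of (2) is $1$-Lipschitz in $Z$, and

$$
L_j(x)\le D(x)\le L_j(x)+\tfrac12\|Z(x)-Z(\varepsilon^{(j)})\|^2.
$$

For every $\varepsilon'\ge0$, the definition of the implicit step gives

$$
\|\tilde\varepsilon^{(j+1)}-\varepsilon'\|^2\le\|\tilde\varepsilon^{(j)}-\varepsilon'\|^2-2\alpha_j\big(L_j(\tilde\varepsilon^{(j+1)})-L_j(\varepsilon')\big).
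$$

Hence the implicit sequence satisfies hypothesis (18) of Lemma 4 with $\beta=J^2h^2/2$.

Given $k\ge1$, take $i=\lfloor k/2\rfloor$, $h=\alpha_i\le(2/k)^{1/3}$ and $\tau=\sum_{j=i}^{k-1}\alpha_j$. Then

$$
k^{2/3}/2\le\tau\le h^{-2},\qquad \tau/\alpha_{k-1}\le k.
$$

Write $R_k=\|\varepsilon^{(k)}-\varepsilon^*\|$. Summing (18) with $\varepsilon'=\varepsilon^*$ gives $\|\tilde\varepsilon^{(k)}-\varepsilon^*\|^2\le R_i^2+J^2$. With (17), we get $R_k\le R_i+2J$. By induction, $R_k\le R+2J(1+\log_2k)$.

Lemma 4 now yields

$$
D(\tilde\varepsilon^{(k)})-D^*\le\frac{R_i^2+J^2(1+\ln k)}{k^{2/3}}.
$$

Apply (4) at $\tilde\varepsilon^{(k)}$, and use $\|e^{(k)}\|\le\|e(\tilde\varepsilon^{(k)})\|+Jh$. ■

### C. Comparison of step size rules

**Corollary 1 (Settling times):** Assume A1 and A2, and fix $a,b>0$.

(i) On two-hop networks, the steps $(k+1)^{-1/3}$ give $K_\delta\le\mathrm{poly}(m,\Lambda,R)\,\tilde O(\delta^{-3})$. No rule with uniformly bounded, nonsummable steps has a guarantee of this form with an exponent smaller than $3$.

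(ii) On all networks, the steps $a/\sqrt{k+1}$ give $K_\delta\le\mathrm{poly}(m,\Lambda,R)\,\tilde O(\delta^{-4})$. From zero prices on the instances of Theorem 1, they need $\tilde\Omega(\delta^{-4})$ iterations.

(iii) From zero prices on those instances, the steps $a/(k+b)$ need $\exp(\tilde\Omega(\delta^{-2}))$ iterations.

*Proof:* Part (i) follows from Theorems 1 and 2 and Lemma 3.

For the lower bounds in (ii) and (iii), apply Theorem 1(ii) with $\bar a=\max\{1,a,a/b\}$. The first $K$ steps sum to $O(\sqrt K)$ and $O(\log K)$, respectively.

The upper bound in (ii) is standard. Inequality (5) gives $R_k^2\le R^2+O(G^2\log(k+1))$. Apply Lemma 4 to Algorithm 1 itself, from index $\lfloor k/2\rfloor$ to $k$, with $\beta=O(G^2/\sqrt k)$. Then use (4). ■

## IV. Conclusion

On two-hop networks with a strongly concave net-utility, a change of step sizes lowers the iteration exponent of the shortest path approach from four to three. No bounded, nonsummable rule lowers it further. The cubic barrier is present with only two destinations, and the two diminishing rules used in [1] both fall short of it.

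For general networks, with polynomial dependence on their size, the best exponent remains between three and four. The lower bound concerns Algorithm 1 with one bounded step size per iteration. It does not cover momentum, separate step sizes for different links, or the proximal outer loop of [1].

## Appendix

### A. Preliminaries on the last iterate

**Lemma 4 (Suffix averaging, after [12]):** Let $x_0,\dots,x_K\ge0$, let $\alpha_0,\dots,\alpha_{K-1}>0$ have sum $\tau$, and let $\beta\ge0$. Suppose that for all $k<K$ and $\varepsilon'\ge0$,

$$
\|x_{k+1}-\varepsilon'\|^2\le\|x_k-\varepsilon'\|^2-2\alpha_k\big(D(x_{k+1})-D(\varepsilon')-\beta\big). \tag{18}
$$

Then for every $\varepsilon'\ge0$,

$$
D(x_K)\le D(\varepsilon')+\frac{\|x_0-\varepsilon'\|^2}{2\tau}+\beta\Big(1+\ln\frac{\tau}{\alpha_{K-1}}\Big). \tag{19}
$$

*Proof:* Put $w_j=\sum_{k=j}^{K-1}\alpha_k$ and $A_j=w_j^{-1}\sum_{k=j}^{K-1}\alpha_kD(x_{k+1})$. Summing (18) from $0$ gives

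$$
A_0\le D(\varepsilon')+\|x_0-\varepsilon'\|^2/(2\tau)+\beta.
$$

Summing from $j$ with $\varepsilon'=x_j$ gives $A_j\le D(x_j)+\beta$. Since $w_{j-1}A_{j-1}=\alpha_{j-1}D(x_j)+w_jA_j$, it follows that

$$
A_j-A_{j-1}\le\beta\,\alpha_{j-1}/w_{j-1}\le\beta\ln(w_{j-1}/w_j).
$$

Sum over $1\le j\le K-1$, and note that $A_{K-1}=D(x_K)$. ■

Suppose that Algorithm 1 uses steps at most $\bar\alpha$. One step changes $D$ by at most $\bar\alpha G^2$, so (5) implies (18) with $\beta=\frac32\bar\alpha G^2$. Take the iterates from $k_0$ to $k$, append one more step of size $\bar\alpha$, and apply (19) with $\varepsilon'=\varepsilon^{(k_0)}$. This gives

$$
D(\varepsilon^{(k)})\le D(\varepsilon^{(k_0)})+\bar\alpha G^2\Big(\frac52+\frac32\ln\Big(1+\frac{\tau_k}{\bar\alpha}\Big)\Big). \tag{20}
$$

### B. Proof of Lemma 3

In both cases we give a function $F$ that no move can increase. Let $N=|N_t|$, and write a move as $x^+=x+\lambda a$.

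*Two-hop networks.* The paths to $t$ are link-disjoint. Replace the two coordinates of each path by their sum and their difference, and let $y$ be the image of $x$. This map doubles inner products. It sends every nonzero $a\in\mathcal A_t$ to $b$ or $2b$, where $b$ has exactly two nonzero entries, each equal to $\pm1$. As $\langle a,x^+\rangle\le1+\|a\|^2\le5$, we have $\langle b,y^+\rangle\le10$.

Put $c_j=11\sum_{i=1}^j(N+1-i)$, and define

$$
F(y)=\max_{\zeta\in\{0,\pm1\}^N}\big(\langle\zeta,y\rangle-c_{|\operatorname{supp}\zeta|}\big).
$$

Let $\zeta$ attain the maximum at $y^+$, with support of size $j$. Deleting or adding one coordinate shows that $\zeta_iy_i^+\ge11(N+1-j)$ on the support, and $|y_i^+|\le11(N-j)$ off it.

If $\langle\zeta,b\rangle>0$, then one nonzero entry of $b$ agrees with $\zeta$, and the other either agrees or lies off the support. In both cases $\langle b,y^+\rangle\ge11$, which is impossible. So $\langle\zeta,b\rangle\le0$, and $F(y^+)\le F(y)$.

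Since $F(0)=0$, every coordinate of $y$ stays within $c_1=11N$. Hence $\|x\|\le11N^{3/2}$.

*General networks.* Let $Y$ range over the subspaces spanned by subsets of $\mathcal A_t$, including $\{0\}$. A vector $a\in\mathcal A_t$ outside $Y$ has distance at least $\varrho=N^{-N/2}$ from $Y$. Indeed, the squared distance is a ratio of positive integer Gram determinants, whose denominator is at most $N^N$ by Hadamard's inequality.

Define

$$
c_0=0,\qquad c_{j+1}=c_j+\Big(\frac{2+N+\sqrt{Nc_j}}{\varrho}\Big)^2,\qquad F(x)=\max_Y\big(\operatorname{dist}(x,Y)^2+c_{\dim Y}\big).
$$

Let $Y$, of dimension $j$, attain the maximum at $x^+$. If $a\in Y$, the move preserves the distance to $Y$, so $F(x^+)\le F(x)$.

Otherwise, let $u$ be the unit vector along the component of $a$ orthogonal to $Y$. Comparing $Y$ with $\{0\}$ shows that the projection of $x^+$ onto $Y$ has squared norm at most $c_j$. Comparing $Y$ with $Y+\mathbb Ra$ shows that $\langle u,x^+\rangle^2\ge c_{j+1}-c_j$. If $\langle u,x^+\rangle$ were positive, we would have

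$$
\langle a,x^+\rangle\ge\varrho\sqrt{c_{j+1}-c_j}-\sqrt{Nc_j}=2+N.
$$

But every move has $\langle a,x^+\rangle\le1+N$. So $\langle u,x^+\rangle<0$, and therefore $\operatorname{dist}(x^+,Y)\le\operatorname{dist}(x,Y)$. Again $F(x^+)\le F(x)$.

It follows that $\|x\|^2\le F(x)\le F(0)\le c_N=(N+1)^{O(N^2)}$. ■

## References

[1] Y. Wu and S.-Y. Kung, "Distributed utility maximization for network coding based multicasting: A shortest path approach," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 8, 2006.

[2] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inform. Theory*, vol. 46, no. 4, 2000.

[3] D. S. Lun, N. Ratnakar, M. Médard, R. Koetter, D. R. Karger, T. Ho, E. Ahmed, and F. Zhao, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inform. Theory*, vol. 52, no. 6, 2006.

[4] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

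[5] J. Lu and M. Johansson, "Convergence analysis of approximate primal solutions in dual first-order methods," arXiv:1502.06368, 2015.

[6] H. Yu and M. J. Neely, "On the convergence time of dual subgradient methods for strongly convex programs," arXiv:1503.06235, 2015.

[7] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer Academic, 2004.

[8] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[9] A. Zoll and B. Grimmer, "A complete characterization of optimal subgradient methods for Lipschitz convex minimization," arXiv:2607.19240, 2026.

[10] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "A minimax analysis of the last iterate of the subgradient method in finite dimension," arXiv:2607.15980, 2026.

[11] A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, no. 4, 1978.

[12] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

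[13] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[14] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports*, vol. 35, 1991.

[15] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwend.*, vol. 20, 2001.

[16] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy with applications to state space collapse," *Stochastic Systems*, vol. 10, no. 3, 2020.
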